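# Sharing Feedback among Receivers: The Secrecy Capacity of Bidirected Combination Networks with One Untrusted Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that can send keys back to the source need not spend forward capacity on them. We ask whether all receivers of a multicast can have this advantage at once. In bidirected canonical combination networks with mincut $h\ge2$ and $m\ge h$ coding points, they have to share it. The secrecy capacity against a passive eavesdropper at one relay is exactly $h-1+1/\binom mh$, although each of the $\binom mh$ receivers alone could be served at rate $h$. The same formula holds against an eavesdropper on two edges. The outer bound covers nonlinear, interactive protocols with private randomness at every node. For $k$ colluding relays, with $2\le k\le h/2$ and $m\ge h+2k+2$, we show that the capacity lies between $h-k+k/\binom mh$ and $h-k+\sqrt k$.

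## I. Introduction

Suppose that a receiver is joined to a source by $h\ge2$ node-disjoint two-way paths, and that one relay is eavesdropping. With the forward edges alone, one symbol per round is spent on a key and the secrecy rate is $h-1$. With the backward edges, the receiver can supply the key itself and the rate is $h$ [1, Sec. III]. We ask what becomes of this extra symbol when there are many receivers. In ordinary multicast, and in the wiretap networks of Cai and Yeung [2], receivers do not compete: a rate available to each is available to all together. Is the same true of the gain from feedback?

Mishra, Fragouli, Prabhakaran and Diggavi [1] showed that feedback raises secure multicast rates in canonical combination networks (CCNs). For the bidirected CCN they proved that the capacity lies between $h-1$ and $h$ against one node, and equals $h$ against one edge. Backward edges have also been studied for a single receiver [3], [4], notably through the cut-set bound of Huang, Ho, Langberg and Kliewer [5]. More recent work treats key distribution against several tapped nodes [6] and one-shot feasibility on undirected graphs [7]. To our knowledge, neither of the bounds $h-1$ and $h$ has been improved.

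We show that against one node the capacity of the bidirected CCN is $h-1+1/P$, where $P$ is the number of receivers. There is one extra symbol per round in the whole network, and the receivers divide it. Each receiver alone can be served at rate $h$, so no bound that examines one receiver at a time can detect this. Our outer bound instead measures the dependence among the observations of all the receivers. The method also gives the exact capacity against two tapped edges. For $k$ tapped nodes it gives the capacity to within $\sqrt k$, provided $k\le h/2$ and there are at least $h+2k+2$ coding points.

Section II describes the model, and Section III works through the smallest example. Section IV proves the main result. Section V treats the other adversaries, with one scheme deferred to the Appendix.

## II. Notation and setup

*Bidirected CCNs.* Let $m\ge h\ge2$ and $[m]=\{1,\dots,m\}$. The $(m,h)$-CCN has a source $S$ and relays $S_1,\dots,S_h$, $A_1,\dots,A_m$ and $B_1,\dots,B_m$. It has one receiver for each $h$-subset $R\subseteq[m]$, which we identify with that subset. The links are

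- $S$–$S_i$ and $S_i$–$A_i$ for $i\le h$;
- $S_i$–$A_j$ for $i\le h<j$;
- $A_j$–$B_j$ for all $j$, and $B_j$–$R$ for $j\in R$.

In the bidirected CCN each link consists of a forward edge and a backward edge. We write $\mathcal R$ for the set of receivers and $\mathcal R_j$ for those containing $j$. Their sizes are
$$P=\binom mh,\qquad D=\binom{m-1}{h-1},\qquad\text{so that } mD=hP .$$

*Protocols.* The source holds a message $W$, and each node $v$ has private randomness $U_v$. These variables are mutually independent. A protocol is a sequence of symbols $M_1,M_2,\dots$ from a finite field $\mathbb F$, sent on prescribed edges. Each symbol is an arbitrary function of the sender's randomness and the symbols it has received so far, and also of $W$ if the sender is $S$. In particular, receivers may generate keys and relay for one another. Entropies are in base $|\mathbb F|$. We use the requirements of [1]:

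- *Round*: an edge carries at most one symbol per round. The transmissions of a round may occur in any fixed order.
- *Decodability*: each receiver recovers $W$ without error from its randomness and received symbols.
- *Secrecy*: the adversary's view is independent of $W$.

A *$k$-node adversary* sees the randomness and all symbols of any $k$ relays. A *$k$-edge adversary* sees all symbols on any $k$ directed edges. The *secrecy capacity* is the supremum of $H(W)/N$ over $N$-round protocols meeting these requirements. Our schemes assume that $\mathbb F$ is large enough. This costs nothing, since grouping rounds replaces $\mathbb F$ by an extension field.

## III. Illustrating example

Take the bidirected $(3,2)$-CCN over $\mathbb F_2$. We send four bits in three rounds, keeping them secret from any one relay.

In each round one receiver, the *leader*, draws key bits $a_1,a_2$ and conveys $a_i$ to $S_i$ and then to $S$. Leader $\{1,2\}$ does so through $B_i$ and $A_i$. For leader $\{1,3\}$, the bit $a_2$ must cross $A_3$ without being seen there. Receiver $\{2,3\}$ therefore gives a random bit $r$ to $B_2$ and $B_3$. Node $S_2$ then obtains $r$ through $A_2$ and $a_2+r$ through $A_3$. Leader $\{2,3\}$ is symmetric.

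The source has input bits $c_1,c_2$. It sends $c_i+K$ toward $B_i$, where $K=a_1+a_2$. Node $A_3$ receives $c_1+a_2$ from $S_1$ and $c_2+a_1$ from $S_2$, and forwards their sum $c_1+c_2+K$. Every relay receives uniform bits. The leader knows $K$ and learns both inputs, while each other receiver cancels $K$ and learns one bit. With the following inputs, every receiver decodes $w_1,\dots,w_4$.

| Leader | $(c_1,c_2)$ | $\{1,2\}$ learns | $\{1,3\}$ learns | $\{2,3\}$ learns |
|---|---|---|---|---|
| $\{1,2\}$ | $(w_1,w_2)$ | $w_1,w_2$ | $w_2$ | $w_1$ |
| $\{1,3\}$ | $(w_3,w_1)$ | $w_1+w_3$ | $w_1,w_3$ | $w_3$ |
| $\{2,3\}$ | $(w_2,w_4)$ | $w_2+w_4$ | $w_4$ | $w_2,w_4$ |

**Intuition.** A key is free only for the receiver that made it. Node $B_j$ serves $D$ receivers but gets just one symbol per round from above, so the source cannot supply a differently keyed copy for each of them. This is not yet a proof, because keys and decoded data can also circulate on the many cycles formed by the receivers and the nodes $B_j$. The outer bound must show that no use of these cycles does better.

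## IV. Bidirected CCN with 1-node adversary

**Theorem 1.** *For all $m\ge h\ge2$, the secrecy capacity of the bidirected $(m,h)$-CCN against a 1-node adversary is*
$$h-1+\frac1{\binom mh}.$$

We prove the outer bound first and then give a matching scheme.

### A. Outer bound

For $G\subseteq[m]$, let $E_{G,R}$ denote all symbols sent, in either direction, on the links $B_j$–$R$ with $j\in G\cap R$. Write $E_{j,R}=E_{\{j\},R}$, $E_R=E_{[m],R}$ and $E=(E_R)_{R\in\mathcal R}$. A superscript $<t$ keeps only the symbols sent before $M_t$.

If $m=h$, the required bound is $H(W)\le H(E_R\mid U_R)\le hN$. If $m>h$, it follows from the next lemma, because decodability gives $\rho=H(W)$ and secrecy at the nodes $B_j$ gives $\delta=0$.

**Lemma 1.** *Let $m>h$. For any $N$-round protocol, put*
$$\rho=\frac1P\sum_R I(W;E_R,U_R),\qquad \delta=\max_{R,\;j\in R}I(W;E_{j,R}).$$
*Then $\rho\le N(h-1+1/P)+2\delta$.*

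*Proof.* For a family $\mathcal F\subseteq\mathcal R$, consider the conditional total correlation [8]
$$\tau(\mathcal F)=\sum_{R\in\mathcal F}H(E_R\mid W)-H\big((E_R)_{R\in\mathcal F}\mid W\big).$$
It vanishes on singletons, and it is supermodular because entropy is submodular. We bound $\tau(\mathcal R)$ from above, bound each $\tau(\mathcal R_j)$ from below, and connect the two by symmetry.

Define
$$x_{j,R}=\sum_{t:\,B_j\to R}H(M_t\mid E_R^{<t},U_R)\le N,\qquad x=\frac1P\sum_R\sum_{j\in R}x_{j,R}\le hN .$$
Let $U_G=(U_{B_j})_{j\in G}$ and $u(G)=I(U_G;E\mid W)$. Then $u(G)\le u([m])$. Since the $U_{B_j}$ are independent given $W$, we also have $\sum_j u(\{j\})\le u([m])$.

*Receiver constraints.* A symbol $M_t$ sent by $R$ is determined by $(E_R^{<t},U_R)$. The chain rule therefore gives $H(E_R\mid U_R)=\sum_{j\in R}x_{j,R}$. As $U_R$ is independent of $W$,
$$\sum_R H(E_R\mid W,U_R)=P(x-\rho).$$
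By independence of the private random variables,
$$H(E\mid W)\ge I\big(U_{[m]},(U_R)_{R};E\mid W\big)\ge u([m])+\sum_R I(U_R;E_R\mid W).$$
Substituting this into the definition of $\tau$ yields
$$\tau(\mathcal R)+u([m])\le P(x-\rho). \tag{1}$$

*Relay constraints.* Fix $G\subseteq[m]$ and a family $\mathcal F$ containing every receiver that meets $G$. Put $V=(E_{G,R})_{R\in\mathcal F}$ and
$$f_R=\sum_{j\in G\cap R}\ \sum_{t:\,R\to B_j}H(M_t\mid E_{G,R}^{<t}).$$
Expand $H(E_{G,R})$ in time order, and condition further on $(E_R^{<t},U_R)$ in the forward terms. This gives
$$H(E_{G,R})\ge f_R+\sum_{j\in G\cap R}x_{j,R}. \tag{2}$$

Let $T_G$ be the symbols on the edges $A_j\to B_j$ with $j\in G$, and expand $H(V,T_G\mid U_G)$ in time order. The symbols of $T_G$ contribute at most $|G|N$. Those sent by $R$ contribute at most $f_R$. Those sent by $B_j$ contribute nothing, since all earlier inputs of $B_j$ are in the conditioning. Hence
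$$H(V\mid W)=I(U_G;V\mid W)+H(V\mid U_G,W)\le u(G)+|G|N+\sum_R f_R. \tag{3}$$
It follows that
$$\begin{aligned}
\tau(\mathcal F)&\overset{(a)}{\ge}\sum_{R\in\mathcal F}H(E_{G,R}\mid W)-H(V\mid W)\\
&\overset{(b)}{\ge}\sum_{j\in G}\sum_{R\ni j}x_{j,R}-\sum_R I(W;E_{G,R})-|G|N-u(G).
\end{aligned}\tag{4}$$
Here (a) uses $H((E_R)_{R\in\mathcal F}\mid W)\le H(V\mid W)+\sum_{R\in\mathcal F}H(E_R\mid E_{G,R},W)$, and (b) uses (2) and (3). The feedback terms $f_R$ have cancelled.

*Combining the constraints.* Let $\kappa=(P-1)/(D-1)$. Since $P\ge m$, we have $m(D-1)=hP-m\ge P-1$, so $\kappa\le m$. Now
$$\begin{aligned}
P(x-\rho)&\overset{(a)}{\ge}\frac\kappa m\sum_j\tau(\mathcal R_j)+u([m])\\
&\overset{(b)}{\ge}\frac\kappa m\Big(Px-mD\delta-mN-\sum_ju(\{j\})\Big)+u([m])\\
&\overset{(c)}{\ge}\kappa\Big(\frac{Px}m-D\delta-N\Big).
\end{aligned}$$
Step (a) uses (1) and Lemma 2 below. Step (b) is (4) with $G=\{j\}$ and $\mathcal F=\mathcal R_j$. Step (c) uses $\kappa\le m$ and $\sum_j u(\{j\})\le u([m])$. Rearranging,
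$$\rho\le\Big(1-\frac\kappa m\Big)x+\frac{\kappa N}{P}+\frac{\kappa D}{P}\,\delta .$$
The coefficient of $x$ is nonnegative, so we may replace $x$ by $hN$. Using $h/m=D/P$ and $\kappa D/P\le D/(D-1)\le2$, we obtain
$$\rho\le hN-\frac{\kappa(D-1)}{P}N+2\delta=N\Big(h-1+\frac1P\Big)+2\delta.\qquad\blacksquare$$

It remains to prove the symmetry step. The ratio $\tau(\mathcal F)/(|\mathcal F|-1)$ is familiar from multiterminal key agreement [9]. Merging overlapping extremal sets, as we do below, is the standard argument behind the fundamental partition of [10]; see also [11].

**Lemma 2.** *Let $m>h\ge2$, and let $\tau$ be a supermodular function on the subsets of $\mathcal R$ that vanishes on singletons. Then*
$$\frac{\tau(\mathcal R)}{P-1}\ge\frac1m\sum_{j=1}^m\frac{\tau(\mathcal R_j)}{D-1}.$$

*Proof.* Averaging $\tau$ over all permutations of $[m]$ preserves the hypotheses and both sides of the inequality. We may therefore assume that $\tau$ is permutation invariant.

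Call a family *local* if it lies in some $\mathcal R_j$. Let $\gamma$ be the maximum of $\tau(\mathcal F)/(|\mathcal F|-1)$ over local families with at least two members, attained at $\mathcal F_0$. Every nonempty local family then satisfies $\tau(\mathcal F)\le\gamma(|\mathcal F|-1)$. It suffices to show that $\tau(\mathcal R)\ge\gamma(P-1)$.

Let $\mathcal T$ be a largest nonempty family with $\tau(\mathcal T)\ge\gamma(|\mathcal T|-1)$. Suppose that a permuted copy $\mathcal F$ of $\mathcal F_0$ meets $\mathcal T$. Then $\mathcal T\cap\mathcal F$ is nonempty and local, so
$$\tau(\mathcal T\cup\mathcal F)\ge\tau(\mathcal T)+\tau(\mathcal F)-\tau(\mathcal T\cap\mathcal F)\ge\gamma(|\mathcal T\cup\mathcal F|-1).$$
By maximality, $\mathcal F\subseteq\mathcal T$.

Choose two distinct members of $\mathcal F_0$, and let $s$ be the size of their intersection. Then $1\le s\le h-1$ and $2h-s\le m$. Permutations act transitively on ordered pairs of $h$-sets with intersection of size $s$. Thus $R\in\mathcal T$ and $|R\cap Q|=s$ imply $Q\in\mathcal T$.

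Now let $R\in\mathcal T$ and $|R\cap R'|=h-1$. Form $Q$ from the two elements of $R\triangle R'$, any $s-1$ elements of $R\cap R'$, and any $h-s-1$ of the $m-h-1$ elements outside $R\cup R'$. Then $|R\cap Q|=|Q\cap R'|=s$, so $R'\in\mathcal T$. Any two $h$-sets are joined by a sequence of single exchanges, and hence $\mathcal T=\mathcal R$. $\blacksquare$

Lemma 1 uses only the capacities of the edges $A_j\to B_j$ and $B_j\to R$. The outer bound therefore holds even if all other edges, including all backward edges, have unlimited capacity. By Fano's inequality, it also holds for uniform messages with vanishing error probability and leakage $o(N)$.

### B. Achievability

Fix $g_1,\dots,g_m\in\mathbb F^h$, any $h$ of which are linearly independent, such that $g_i$ is the unit vector $e_i$ for $i\le h$. The next lemma reduces each of our schemes to the design of one round.

**Lemma 3.** *Let $1\le k<h$. Suppose that for each receiver $L$ there is a one-round protocol, with source input $c\in\mathbb F^h$, such that:*

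1. *the distribution of the adversary's view does not depend on $c$;*
2. *each receiver $R$ obtains $T_j=g_j\cdot c+\ell_j(K)$ for all $j\in R$, where the $\ell_j$ are fixed linear forms and the key $K\in\mathbb F^k$ is known to $L$.*

*Then secrecy rate $h-k+k/P$ is achievable. Moreover, any one receiver alone can be served securely at rate $h$.*

*Proof.* The leader $L$ removes $K$ and recovers $c$, which proves the last claim. Any other receiver can eliminate $K$ and obtain $h-k$ independent linear forms of $c$.

Run $P$ rounds with independent randomness, one for each leader, and let $\mathbf c\in\mathbb F^{hP}$ collect the inputs. Receiver $R$ learns $\Lambda_R\mathbf c$ for a fixed matrix $\Lambda_R$ with $n=(h-k)P+k$ independent rows. Encode a uniform message $W\in\mathbb F^n$ as $\mathbf c=\Gamma W$.

As in [12], the product $\prod_R\det(\Lambda_R\Gamma)$ is a nonzero polynomial of degree at most $P$ in each entry of $\Gamma$. If $|\mathbb F|>P$, some $\Gamma$ makes it nonzero, and then every receiver decodes. Secrecy follows from condition 1. $\blacksquare$

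Given a leader $L$, choose a bijection $\pi:[h]\to L$ that fixes each element of $L\cap[h]$. Thus $\pi(i)>h$ whenever $i\notin L$. We call
$$L\to B_{\pi(i)}\to A_{\pi(i)}\to S_i\to S$$
*path $i$*. No two of these paths share a relay. In every scheme, $L$ draws independent uniform symbols $a=(a_1,\dots,a_h)$.

*Scheme for Theorem 1.* Put $\lambda_j=1$ for $j\le h$, and $\lambda_j=1+\sum_i g_{ji}$ for $j>h$. Rescaling $g_j$ for $j>h$ if necessary, we may assume that all $\lambda_j\ne0$.

*Uplink.* If $i\in L$, the symbol $a_i$ travels along path $i$. If $i\notin L$, a receiver containing both $i$ and $\pi(i)$ sends a fresh uniform $r_i$ to $B_i$ and $B_{\pi(i)}$. Then $r_i$ reaches $S_i$ through $A_i$. Node $B_{\pi(i)}$ gets $a_i$ from $L$ and sends $a_i+r_i$ along path $i$. Node $S_i$ recovers $a_i$ and passes it to $S$. The helping receivers differ from $L$, and the sets $\{i,\pi(i)\}$ are disjoint, so no edge is used twice.

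*Downlink.* As in the single-receiver example of [1], the key is $K=\sum_i a_i$. The source sends $T_i=c_i+K$ through $S_i$ and $A_i$ to $B_i$. For $j>h$, node $S_i$ sends $g_{ji}T_i+a_i$ to $A_j$, which forwards the sum
$$T_j=g_j\cdot c+\lambda_jK .$$
Each $B_j$ sends $T_j$ to its receivers, so condition 2 holds with $k=1$.

*Secrecy.* Fix $c$. For $j>h$, node $A_j$ receives the vector
$$(g_{ji}c_i)_{i\le h}+(\mathbf I+g_j\mathbf 1^{\mathsf T})\,a .$$
This vector is uniform, because $\det(\mathbf I+g_j\mathbf 1^{\mathsf T})=\lambda_j\neq0$. The node may also receive one symbol $a_i+r_i$, which is uniform and independent of $a$.

The view of any other relay is determined by one symbol $T_j$ and at most one pair $(a_i,r_i)$. Since $h\ge2$, the key $K$ is uniform given that pair, and so is $T_j$. Condition 1 holds, and Lemma 3 completes the proof of Theorem 1. $\blacksquare$

## V. Edge adversaries and colluding nodes

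We now apply the same tools to other adversaries. Table I collects the results.

**Table I.** Secrecy capacities of the bidirected $(m,h)$-CCN. The last row assumes $2\le k\le h/2$ and $m\ge h+2k+2$.

| Adversary | One receiver alone | Multicast inner bound | Multicast outer bound |
|---|---|---|---|
| 1 edge [1] | $h$ | $h$ | $h$ |
| 2 edges | $h$ | $h-1+1/P$ | $h-1+1/P$ |
| 1 node | $h$ | $h-1+1/P$ | $h-1+1/P$ |
| $k$ nodes | $h$ | $h-k+k/P$ | $h-k+\sqrt k$ |

### A. 2-edge adversary

**Theorem 2.** *For all $m\ge h\ge2$, the secrecy capacity of the bidirected $(m,h)$-CCN against a 2-edge adversary is $h-1+1/P$.*

*Proof.* The adversary can tap both edges of a link $B_j$–$R$. Hence $\delta=0$, and the outer bound of Section IV applies.

For achievability we combine Lemma 3 with the link-by-link pads of [1, Lemma 3]. Choose $z\in\mathbb F^h$, and put $\lambda_0=0$ and $\lambda_j=g_j\cdot z$. We require that $\lambda_0,\dots,\lambda_m$ be distinct and that $1+\lambda_j+\lambda_{j'}\ne0$ for all $j,j'$. Each requirement excludes at most one affine hyperplane, so such a $z$ exists over a large field.

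The leader sends $a_i$ along path $i$, and we set $K=\sum_i a_i$. Every other backward edge carries a fresh uniform symbol. In the forward direction, the source sends $T_i=c_i+\lambda_iK$ to $S_i$, which copies it to its successors. Node $A_j$ forms $T_j=g_j\cdot c+\lambda_jK$, and $B_j$ copies it to its receivers. Each forward transmission is padded with the symbol on the reverse edge, which both endpoints know.

Set $T_0=0$. Every edge then carries $T_j+b$ for some $0\le j\le m$, where $b$ is an $a_i$ or a fresh symbol. The random part $\lambda_jK+b$ is a nonzero linear form in these independent symbols. It suffices to show that distinct pairs $(j,b)$ and $(j',b')$ give linearly independent forms.

If $b=b'$, this holds because $\lambda_j\ne\lambda_{j'}$ and $K,b$ are linearly independent. If $b\ne b'$, then $K,b,b'$ are linearly independent unless $h=2$ and $\{b,b'\}=\{a_1,a_2\}$. In that case the two forms have determinant $1+\lambda_j+\lambda_{j'}\ne0$ in the basis $b,b'$. Lemma 3 now applies with $k=1$. $\blacksquare$

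### B. $k$-node adversary

**Theorem 3.** *For $m>h$ and $1\le k<h$, the secrecy capacity of the bidirected $(m,h)$-CCN against a $k$-node adversary is at most*
$$h-k+\sqrt{k\Big(1-\frac kh\Big)}+\frac kD. \tag{5}$$
*If $2\le k\le h/2$ and $m\ge h+2k+2$, the capacity lies between $h-k+k/P$ and $h-k+\sqrt k$, while any one receiver alone can be served at rate $h$.*

*Proof.* Combine (1) with (4) for $\mathcal F=\mathcal R$. For every $G\subseteq[m]$,
$$P\big(x-H(W)\big)\ge\sum_{j\in G}\sum_{R\ni j}x_{j,R}-\sum_R I(W;E_{G,R})-|G|N .$$
Any $k$ links of a receiver reveal nothing about $W$, and each further link carries at most $2N$ symbols. Hence $I(W;E_{G,R})\le2N(|G\cap R|-k)^+$.

Put each $j$ in $G$ independently with probability $k/h$. Then $Y=|G\cap R|$ is binomial with mean $k$, so
$$2\,\mathbb E(Y-k)^+=\mathbb E|Y-k|\le\sqrt{k(1-k/h)} .$$
Also $\mathbb E|G|=km/h=kP/D$. Taking expectations and dividing by $P$ gives
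$$H(W)\le\Big(1-\frac kh\Big)x+N\sqrt{k(1-k/h)}+\frac{kN}D .$$
Since $x\le hN$, this proves (5).

Under the further hypotheses, $D\ge h(h+1)/2\ge2h$. Together with $\sqrt{1-k/h}\le1-k/(2h)$, this shows that (5) is at most $h-k+\sqrt k$. The achievability claims are proved in the Appendix. $\blacksquare$

For $k=h/2$ and $m\ge2h+2$, the multicast capacity is thus $h/2+O(\sqrt h)$, about half of what each receiver could obtain alone. We have not determined the exact capacity for $k\ge2$. In particular, we do not know whether the square-root term in (5) can be removed.

## Appendix: Achievability in Theorem 3

We verify the conditions of Lemma 3. As in the undirected scheme of [1], the nodes $A_l$ with $l>h$ supply zero-sum key sets that cancel at the coding nodes. Key cancellation also appears in [13], [14].

Fix distinct $\theta_1,\dots,\theta_m\in\mathbb F$. Choose $g_j$ so that $q(\theta_j)=\sum_{i\le h}g_{ji}\,q(\theta_i)$ for every polynomial $q$ of degree less than $h$. Let $\Phi$ be a $k\times h$ matrix in which any $k$ columns are independent. Let $(\Theta_{jl})_{j,l>h}$ be a Cauchy matrix, so that all its square submatrices are invertible.

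*Uplink.* The leader sends $a_i$ along path $i$. Each $A_l$ with $l>h$ draws $y^l\in\mathbb F^h$ uniformly subject to $\sum_i y^l_i=0$, and subject also to $y^l_i=a_i$ if $l=\pi(i)$. It sends $y^l_i$ to $S_i$ for every $i$. An edge $A_l\to S_i$ on path $i$ therefore carries just the one symbol $a_i$.

*Downlink.* Let $K(\cdot)$ be the polynomial of degree less than $k$ with coefficient vector $\Phi a$. The source sends $T_i=c_i+K(\theta_i)$ through $S_i$ and $A_i$ to $B_i$. For $j>h$, node $S_i$ sends $A_j$ the symbol
$$Y_{ji}=g_{ji}T_i+\sum_{l>h}\Theta_{jl}\,y^l_i .$$
Node $A_j$ forwards $T_j=\sum_iY_{ji}=g_j\cdot c+K(\theta_j)$, and each $B_j$ sends $T_j$ to its receivers. This is condition 2.

*Secrecy.* Fix $c$ and a coalition of $k$ relays. Each relay lies on at most one path and is associated with one symbol $T_j$, the one with its own index. Let $X$ collect the corresponding symbols $a_i$ and $T_j$ for the coalition, at most $k$ of each.

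At least $h-k\ge k$ of the $a_i$ are missing from $X$. The polynomial $K$ is therefore uniform given the others, and so are its values at any $k$ points. Thus the distribution of $X$ does not depend on $c$. It remains to show that the distribution of the coalition's view, given $(c,a)$, depends only on $X$.

Let $\mathcal I$ index the tapped nodes $S_i$, and let $\mathcal J$ index the tapped nodes $A_j$ with $j>h$. Apart from $X$, the view consists of
$$\Omega=\big((y^l)_{l\in\mathcal J},\ (y^l_i)_{l>h,\ i\in\mathcal I}\big)$$
and the vectors $Y_j=(Y_{ji})_{i\le h}$ for $j\in\mathcal J$.

Given $(c,a)$, the vectors $y^l$ are independent, and the law of $y^l$ involves $a_i$ only if $l=\pi(i)$. If $l\in\mathcal J$ or $i\in\mathcal I$, this $a_i$ belongs to $X$. Otherwise the observed coordinates of $y^l$ are uniform, because $|\mathcal I|\le k\le h-2$. So the law of $\Omega$ depends only on $X$.

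Now condition on $(c,a,\Omega)$. For $j\in\mathcal J$, the coordinates of $Y_j$ in $\mathcal I$ and the sum of all its coordinates are determined by $(X,\Omega)$. We claim that $(Y_j)_{j\in\mathcal J}$ is uniform subject to these constraints.

Take distinct $i,i'\in[h]\setminus\mathcal I$. There are at least $m-h-k-2\ge|\mathcal J|$ indices $l>h$ outside $\mathcal J\cup\{\pi(i),\pi(i')\}$. Adding fixed multiples $\beta_l(e_i-e_{i'})$ to these vectors $y^l$ preserves their conditional law, and it shifts $Y_j$ by
$$\Big(\sum_l\Theta_{jl}\beta_l\Big)(e_i-e_{i'}).$$
The relevant submatrix of $\Theta$ has full row rank, so these coefficients can be chosen freely for $j\in\mathcal J$. As $i$ and $i'$ vary, such shifts generate every translation that preserves the constraints. This proves the claim, and with it condition 1. $\blacksquare$
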